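\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Mpl}{\underline{\mathcal{M}}^{\mathrm{pl}}}
\newcommand{\Man}{\underline{\mathcal{M}}^{\mathrm{an}}}
\newcommand{\Mix}{\underline{\mathcal{M}}^{\mathrm{in}}}
\newcommand{\Lcor}{L^{\mathrm{cor}}}
\DeclareMathOperator{\supp}{supp}

\title{Conservative Game Mining:\\ \large Commitments, Forecasts and Mountain Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A game miner is an outside party who profits by signing a public, outcome-contingent contract with a player of a finite game. We ask how much the miner and one signer can guarantee in every Nash equilibrium, and whether this differs from what the signer could guarantee by committing to a mixed strategy. Against one opponent the two amounts are equal. Against two opponents either can be the larger. For any number of opponents we determine the guarantee exactly, provided that the contract may also refer to the sealed report of a paid forecaster. If the signer has two actions, it is a mountain-pass value on the graph of the opponents' equilibria. With any number of actions and generic payoffs, it is the signer's best payoff on the worst component of that graph having nonzero degree, and hiring more outsiders cannot raise it. Deciding whether the guarantee with a forecaster is positive is PSPACE-hard for three-player games, when degenerate games are allowed.
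\end{abstract}

\section{Introduction}

\subsection{How to Mine a Game in Every Equilibrium}

\citet{BW} (BW) study an outside party, the game miner, who sells a player a public contract that changes his payoffs. They observe that one such contract can sustain the same outcomes as a commitment to a mixed strategy. They also note that a contract may create unwanted equilibria. For a conservative miner they therefore define the \emph{maxminagg}, the largest joint payoff that miner and signer can secure in all equilibria at once. They bound it, and evaluate it in an example.

We ask whether a contract is still worth the same as a commitment when both are judged by their worst equilibrium and, if not, what it is worth. The following example shows that it can be worth much more.

\begin{example}\label{ex:plug}
Two phone makers, $B$ and $C$, each adopt a plug standard, Old or New. At the same time an accessory maker, $A$, chooses one standard to support. Payoffs are in millions of dollars. A phone maker earns $1$ if the two phones match, and a further $2$ if $A$ supports its standard. Firm $A$ pays a cost of $1$ if it supports New. It earns $10$ from selling adapters if the phones do not match.

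Let $t$, $y_B$ and $y_C$ be the probabilities that $A$, $B$ and $C$ choose New. The gain to $B$ from New over Old is $(2y_C-1)+2(2t-1)$, and symmetrically for $C$. With no contract everyone chooses Old, and $A$ earns $0$. Commitment guarantees no more. Both phone makers can settle on Old if $t\le 3/4$, and on New if $t\ge 1/4$.

Now a miner $G$ publicly offers to take over $A$'s profit or loss. In return she will pay $A$ the amount $1$, plus $1$ for each phone maker that adopts the standard $A$ does \emph{not} support. Under this contract $A$'s gain from New over Old is $2(1-y_B-y_C)$.

Consider any equilibrium. If $y_B+y_C<1$, then $t=1$, so both phone makers choose New, a contradiction. The case $y_B+y_C>1$ is symmetric. If $y_B>y_C$, then $C$'s gain from New exceeds $B$'s, which is nonnegative. This gives $y_C=1$, again a contradiction, and $y_C>y_B$ fails in the same way. So the only equilibrium is $y_B=y_C=t=1/2$. There $A$ expects $2$ and $G$ expects $2.5$.
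\end{example}

A commitment fixes $A$'s strategy. The contract instead makes it depend on what his opponents are expected to do, so that each unwanted equilibrium triggers a strategy that destroys it. Our main result says exactly which sets of equilibria can be destroyed in this way, once the contract may refer to a forecast of play. The answer is topological.

\subsection{Related Literature}

Besides BW, game mining is studied by \citet{RKNWJ}, who analyze threats, counteroffers and learning in a $2\times2$ game. BW list games with more than two players as a direction for further work. Our benchmark is the lowest leader payoff of \citet{vSZ}, which is the payoff that commitment guarantees when the followers play the equilibrium worst for the leader.

A large literature designs contracts that work in every equilibrium [see \citealp{Segal,Winter,MT}]. There the designer can offer payments to all the players. The closest paper to ours is \citet{Li}, in which a principal contracts with one agent and cannot contract with an outsider. Li's actions are one-dimensional, his single outsider has a unique best reply, and transfers depend only on the agent's action. We allow transfers to depend on all actions, and we allow any finite game among any number of opponents. Our difficulty is that the opponents have several equilibria among themselves, which cannot happen in his model.

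It is well known that a contingent policy can remove equilibria that a fixed policy leaves in place [see \citealp{DS,Bassetto}]. Policies that respond to private forecasts are studied by \citet{BeW}. Example~\ref{ex:plug} is in this spirit. What we add is the exact reach of such schemes in finite games. A related characterization is due to \citet{GLP}: a regular equilibrium can be made unique by adding inferior strategies if and only if it has index $+1$. They may enlarge every player's strategy set, whereas our opponents keep their strategies and payoffs. In Example~\ref{ex:plug} the surviving equilibrium has index $-1$ in the phone makers' game.

Several of our tools are borrowed. The multipliers in Section~\ref{sec:plain} are those of the duality theory of correlated equilibrium \citep{HS,NM}. Forecasts are rewarded by the rule of \citet{Brier}. The idea of imitating a continuous map by best replies appears in \citet{GW} and \citet{McT}. What we call spanning is the universality of a map in the sense of \citet{Hol}. Essential projections of equilibrium graphs are central to the stability theory of \citet{Mertens}, and we use the coordinates of \citet{KM} on such graphs. Finally, \citet{GPS} prove that finding the equilibria selected by several path-following methods is PSPACE-complete. Our hardness result concerns a different problem and is derived from \citet{GKMP}.

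\subsection{Overview}

Section~\ref{sec:notation} defines three kinds of contract. Section~\ref{sec:plain} treats the plain contracts of BW. Against one opponent, their maxminagg equals the commitment value in every finite game. The same equality holds against any number of opponents if both sides are evaluated at the worst correlated equilibrium. Under Nash play with two opponents, a plain contract can also be strictly worse than a commitment.

Section~\ref{sec:reports} lets the contract refer to a sealed report. In Section~\ref{sec:announce} the signer makes the report. This is as good as committing to a continuous reaction to the opponents' mixed strategies. In Section~\ref{sec:forecast} a hired forecaster makes it, and we obtain a min-max formula valid in every finite game. Section~\ref{sec:generic} evaluates the formula for generic payoffs, and shows that for those payoffs further outsiders are useless. Section~\ref{sec:limits} uses degenerate games to show that the forecaster can be indispensable and that the formula is PSPACE-hard to evaluate.

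We do not obtain a formula for plain contracts against several opponents under Nash play. Section~\ref{sec:discussion} returns to that case.

\section{Notation}\label{sec:notation}

The game $\Gamma$ has a signer $A$ and opponents $j=1,\dots,n$, with finite action sets $X_A,X_1,\dots,X_n$. We write $|X_A|=d+1$ and assume $d\ge1$. An action of $A$ is denoted by $a$, and a profile of the opponents' actions by $b$. The mixed strategies of $A$ form a simplex $\Delta$ with boundary $\partial\Delta$. The opponents' mixed profiles form a product of simplices $Y$. The payoffs $U_A,U_1,\dots,U_n$ are extended to distributions by expectation. All norms are Euclidean.

For $x\in\Delta$, let $\Gamma_x$ be the game among the opponents when $A$ plays $x$. Its sets of Nash and correlated equilibria are $NE(\Gamma_x)$ and $CE(\Gamma_x)$. The \emph{equilibrium graph} and its \emph{bad set} at level $c$ are
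\[
E=\{(x,y)\in\Delta\times Y: y\in NE(\Gamma_x)\},\qquad Z_c=\{(x,y)\in E: U_A(x,y)\le c\}.
\]
Both are compact and semialgebraic. Hence each has finitely many components, and these are compact and path-connected \citep[Chapter 2]{BCR}. For fixed $y$, the set
\[
K_c(y)=\{x:(x,y)\in Z_c\}
\]
is defined by linear inequalities in $x$, so it is convex. We write $p(x,y)=x$. The \emph{commitment value} is
\[
L=\sup_{x\in\Delta}\ \min_{y\in NE(\Gamma_x)}U_A(x,y).
\]

\begin{definition}
Under a \emph{plain contract}, $A$ pays the miner $G$ a real amount $D(a,b)$. Under an \emph{announcement contract}, $A$ also chooses a report $q$ from a finite set $Q$, and pays $D(a,b,q)$. Under an \emph{indexed contract}, the report is chosen instead by a forecaster $F$. Then $A$ pays $G$ the amount $D(a,b,q)$, and $G$ pays $F$ a fee $\phi(a,b,q)$, which is $F$'s only payoff.
\end{definition}

The set $Q$ is part of the contract, and the contract is public. All moves, including the report, are simultaneous. So the report carries no information to anyone and provides no correlation. The opponents' payoffs never change. The net payoff of $A$ is $U_A^D=U_A-D$, and a suitable $D$ makes it any function we wish.

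The \emph{outcome} of a Nash equilibrium of the post-contract game is the pair $(x,y)$, where $x$ is the distribution of $A$'s action. It lies in $E$. Its \emph{aggregate payoff} is $U_A(x,y)$, the total payoff of the contracting parties. The supremum over contracts of the least aggregate payoff in equilibrium is denoted by $\Mpl$, $\Man$ or $\Mix$, for plain, announcement or indexed contracts. Thus $\Mpl$ is the maxminagg of BW. Their optimistic value, the maxagg, is $\max_E U_A$.

A contract \emph{excludes} a set $Z\subseteq E$ if none of its equilibrium outcomes lies in $Z$. These outcomes form a nonempty compact set. So for each kind of contract, with its value $\underline{\mathcal{M}}$,
\begin{equation}\label{eq:exclude}
\underline{\mathcal{M}}>c\quad\Longleftrightarrow\quad\text{some contract of that kind excludes }Z_c.
\end{equation}

These values also determine the miner's profit. Suppose $A$ signs only if he gets more than $r$. For $\kappa>0$, replacing $U_A^D$ by $r+\varepsilon+\kappa U_A^D$ and $\phi$ by $\kappa(\phi-\min\phi)$ changes no equilibrium. Taking $\varepsilon$ and then $\kappa$ small, $G$ can satisfy $A$, pay nonnegative fees, and expect nearly $\underline{\mathcal{M}}-r$ or more in every equilibrium. Under those constraints she cannot guarantee more than $\underline{\mathcal{M}}-r$.

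We will use one standard approximation. The \emph{$k$-logit reply} to a vector $v$ of expected payoffs gives move $i$ a probability proportional to $e^{kv_i}$. It is continuous in $v$. If $v^k\to v$ as $k\to\infty$, then every limit point of the $k$-logit replies to $v^k$ is a best reply to $v$.

\section{Plain Contracts}\label{sec:plain}

We begin with the cases in which contracts and commitments are worth the same. Let
\[
\Lcor=\sup_{x\in\Delta}\ \min_{\nu\in CE(\Gamma_x)}U_A(x,\nu).
\]

\begin{proposition}\label{prop:plain}
The following hold in every finite game.
\begin{enumerate}
\item For each $x^*\in\Delta$ there is a plain contract under which every correlated equilibrium has aggregate payoff at least $c^*=\min_{\nu\in CE(\Gamma_{x^*})}U_A(x^*,\nu)$.
\item Under every contract of any of the three kinds, some correlated equilibrium has aggregate payoff at most $\Lcor$.
\item If $A$ has one opponent, then $\Mpl=\Man=\Mix=L$.
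\end{enumerate}
\end{proposition}

\begin{proof}
For each triple $m=(j,s,s')$ with $s,s'\in X_j$, define the regret
\[
\rho_m(a,b)=\mathbf 1[b_j=s]\,\bigl(U_j(a,s',b_{-j})-U_j(a,b)\bigr).
\]
Then $c^*$ is the minimum of $U_A(x^*,\nu)$ over distributions $\nu$ with $\rho_m(x^*,\nu)\le0$ for all $m$. By linear programming duality there are $\lambda_m\ge0$ such that
\[
U_A(x^*,b)+\sum_m\lambda_m\rho_m(x^*,b)\ge c^*\qquad\text{for all }b.
\]
Take $D=-\sum_m\lambda_m\rho_m$, and let $\pi$ be a correlated equilibrium of the post-contract game. Since $A$ can secure $c^*$ by playing $x^*$, we have $\Ex_\pi U_A^D\ge c^*$. The opponents' incentive constraints give $\Ex_\pi D\ge0$. Adding the two inequalities proves part 1.

For part 2, let $\omega$ denote the mixed strategy of $A$, together with that of $F$ if there is one. Let $x(\omega)$ be the distribution of $A$'s action, and let $\nu$ be any distribution of $b$. Map $(\omega,\nu)$ to the set of pairs $(\omega',\nu')$ such that each strategy in $\omega'$ is a best reply to $(\omega,\nu)$, and
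\[
\nu'\in CE(\Gamma_{x(\omega)}),\qquad U_A(x(\omega),\nu')\le \Lcor.
\]
This correspondence has a closed graph and convex values. Its values are nonempty by the definition of $\Lcor$. Kakutani's theorem gives a fixed point $(\omega,\nu)$, and the product of $\omega$ and $\nu$ is the required correlated equilibrium.

If $n=1$, this product is a Nash equilibrium, and $\Lcor=L$. So all three values are at most $L$. They are at least $L$ by part 1, since a plain contract is a contract of either other kind with $|Q|=1$.
\end{proof}

The contract in part 1 pays $A$ a weighted sum of his opponents' regrets. Part 3 determines the maxminagg in BW's own two-player model, degenerate games included. Miner and signer can both gain in every equilibrium, relative to a payoff $r$ for the signer, exactly when $L>r$. If the opponent has a weakly dominant action $b^*$, then $L\le\max_aU_A(a,b^*)$, which is an equilibrium payoff of $\Gamma$. This recovers BW's impossibility result for such games.

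With several opponents, part 1 gives only $\Mpl\ge\Lcor$. Example~\ref{ex:plug} has $\Mpl\ge4.5$ and $L=0$. The next example, built on the cyclic game of \citet{Shapley}, shows that the comparison can go the other way.

\begin{example}\label{ex:shapley}
Player $A$ has actions $0$ and $1$, and opponents $B$ and $C$ each choose a residue modulo $3$. If $a=0$, then $B$ earns $\mathbf 1[b_B=b_C+1]$ and $C$ earns nothing. If $a=1$, then $C$ earns $\mathbf 1[b_C=b_B+1]$ and $B$ earns nothing. Player $A$ earns $\mathbf 1[b_B=b_C]$.

Suppose $A$ commits to mixing equally. In any equilibrium,
\[
\supp y_B\subseteq(\arg\max y_C)+1\quad\text{and}\quad \supp y_C\subseteq(\arg\max y_B)+1 .
\]
So each support is contained in its own shift by $2$, and is therefore full. The inclusions then force both strategies to be uniform. Hence $L\ge1/3$.

Now take any plain contract, and let $v(b)$ be $A$'s net gain from action $1$ over action $0$. Let $\sigma^i$ be the profile in which $B$ plays $i$ and $C$ mixes equally over the other two residues. Let $\hat\sigma^i$ be the profile with the roles exchanged. Then $\sigma^i$ is an equilibrium for the opponents when $a=0$, and $\hat\sigma^i$ is one when $a=1$. All six profiles have aggregate payoff $0$.

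If $v(\sigma^i)\le0$ for some $i$, then $(0,\sigma^i)$ is an equilibrium under the contract. Otherwise $\sum_iv(\hat\sigma^i)=\sum_iv(\sigma^i)>0$, since both sums equal $\frac12\sum_{b_B\ne b_C}v(b)$. In that case some $(1,\hat\sigma^i)$ is an equilibrium. So $\Mpl=0<L$.
\end{example}

\section{Contracts with Reports}\label{sec:reports}

The miner fails in Example~\ref{ex:shapley} because a plain contract makes $A$'s incentives linear in the distribution of $b$. A report removes that restriction.

Let $e(b)$ be the vertex of $Y$ that represents $b$. Its expectation under $y$ is $y$, so for $q\in Y$,
\begin{equation}\label{eq:brier}
\Ex_y|q-e(b)|^2=|q-y|^2+\Ex_y|y-e(b)|^2 .
\end{equation}
A party charged $|q-e(b)|^2$ therefore wants $q$ as close as possible to the mixed profile $y$. The same holds for forecasts in $\Delta\times Y$, whose vertices we write $e(a,b)$.

\subsection{$A$ Makes the Report}\label{sec:announce}

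\begin{proposition}\label{prop:announce}
Some announcement contract excludes $Z_c$ if and only if there is a continuous $f:Y\to\Delta$ with $f(y)\notin K_c(y)$ for all $y$. In particular, $\Man\ge L$.
\end{proposition}

\begin{proof}
Suppose a contract excludes $Z_c$. Let $f_k(y)$ be the distribution of $A$'s action under his $k$-logit reply to $y$. If the graph of every $f_k$ met $Z_c$, a convergent subsequence would give an equilibrium with outcome in $Z_c$. So some $f_k$ has the required property.

Conversely, let $f$ be given. For each $y$ the set $K_c(y)$ is compact and convex, so some vector $\theta\in\R^{X_A}$ satisfies $\theta\cdot f(y)>\theta\cdot x$ for all $x\in K_c(y)$. Since $Z_c$ is compact, the same vector works on a neighborhood of $y$. A partition of unity gives a continuous $\theta:Y\to\R^{X_A}$ that works everywhere. Hence there is $\delta>0$ with
\begin{equation}\label{eq:regret}
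\max_a\theta_a(y)-\theta(y)\cdot x\ge\delta\qquad\text{for all }(x,y)\in Z_c.
\end{equation}
Choose $\eta>0$ so that $|\theta(q)-\theta(y)|<\delta/2$ whenever $|q-y|\le2\eta$. Let $Q$ be a finite $\eta$-net in $Y$, and choose $\kappa>0$ with $2\kappa\max|\theta|<3\eta^2$. Give $A$ the net payoff
\[
U_A^D(a,b,q)=\kappa\,\theta_a(q)-|q-e(b)|^2 .
\]
Let $(a,q)$ be a best reply to $y$. By \eqref{eq:brier}, a report farther than $2\eta$ from $y$ loses more than $3\eta^2$ in the second term, compared with the nearest report. The first term cannot make up that loss, so $|q-y|\le2\eta$. Also, $a$ maximizes $\theta_a(q)$. Therefore $\theta_a(y)>\max_{a'}\theta_{a'}(y)-\delta$. By \eqref{eq:regret}, no mixture of best replies gives a point of $Z_c$.

The last claim follows from \eqref{eq:exclude} by taking $f$ constant.
\end{proof}

Proposition~\ref{prop:announce} says that a sealed announcement lets $A$ act as though he could see his opponents' mixed strategies and had committed to a continuous rule for reacting to them.

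\subsection{A Forecaster Makes the Report}\label{sec:forecast}

A forecaster can be scored on $A$'s action as well. This lets $A$'s incentives depend on his own mixed strategy, and leads to the following notion.

\begin{definition}
A closed set $Z\subseteq E$ \emph{spans} if for every continuous $g:Z\to\Delta$ there is a point $(x,y)\in Z$ with $g(x,y)=x$.
\end{definition}

Every closed subset of $E$ that contains a spanning set spans. Taking $g$ constant shows that a spanning set has a point above every $x\in\Delta$. The converse fails, as the matched equilibria of Example~\ref{ex:plug} will show.

\begin{proposition}\label{prop:main}
In every finite game, a closed set $Z\subseteq E$ is excluded by some indexed contract if and only if it does not span. Consequently,
\begin{equation}\label{eq:minmax}
\Mix=\min_{Z\text{ spanning}}\ \max_{(x,y)\in Z}U_A(x,y).
\end{equation}
\end{proposition}

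\begin{proof}
Suppose $Z$ spans, and fix an indexed contract. Let $\mu_k(x,y)$ be the $k$-logit reply of $F$ to $(x,y)$. Let $g_k(x,y)$ be the $k$-logit reply of $A$ to $y$ and $\mu_k(x,y)$. There is $(x^k,y^k)\in Z$ with $g_k(x^k,y^k)=x^k$. Along a subsequence, $(x^k,y^k,\mu_k(x^k,y^k))$ converges to some $(x,y,\mu)$ with $(x,y)\in Z$. In the limit $A$ and $F$ play best replies. So do the opponents, because $Z\subseteq E$. Thus $Z$ is not excluded.

Suppose $Z$ does not span. We may assume it is nonempty. Take a continuous $g:Z\to\Delta$ with $g(x,y)\ne x$ everywhere. Extend it to a continuous map $\Delta\times Y\to\Delta$, using Tietze's theorem followed by the nearest-point projection onto $\Delta$. For $\sigma=(x,y)$ put $\theta(\sigma)=g(\sigma)-x$, and let $\delta=\min_Z|\theta|>0$. Choose $\eta>0$ so that $|\theta(q)-\theta(\sigma)|\le\delta/2$ whenever $|q-\sigma|\le\eta$. Let $Q$ be a finite $\eta$-net in $\Delta\times Y$, and set
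\[
\phi(a,b,q)=-|q-e(a,b)|^2,\qquad U_A^D(a,b,q)=\theta_a(q).
\]
Suppose an equilibrium has outcome $\sigma=(x,y)\in Z$. By \eqref{eq:brier}, $F$ uses only reports within $\eta$ of $\sigma$. So $A$'s vector $v$ of expected net payoffs satisfies $|v-\theta(\sigma)|\le\delta/2$. By switching from $x$ to $g(\sigma)$, $A$ gains
\[
v\cdot\theta(\sigma)\ge|\theta(\sigma)|\,\bigl(|\theta(\sigma)|-\delta/2\bigr)>0,
\]
a contradiction.

By \eqref{eq:exclude}, we now know that $\Mix\le c$ if and only if $Z_c$ spans. In particular $Z_c$ spans for $c=\Mix$. If $Z$ is any spanning set and $c=\max_ZU_A$, then $Z\subseteq Z_c$, so $c\ge\Mix$. This proves \eqref{eq:minmax}.
\end{proof}

Commitments, announcements and forecasts can now be compared directly. Each excludes $Z_c$ exactly when some continuous map into $\Delta$ differs from $x$ at every point of $Z_c$. For a commitment the map must be constant. For an announcement it may depend on $y$, and for a forecast on both $x$ and $y$. Hence
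\begin{equation}\label{eq:chain}
\Lcor\le\min\{L,\Mpl\}\le\max\{L,\Mpl\}\le\Man\le\Mix\le\max_EU_A .
\end{equation}

When $A$ has two actions, identify $x$ with a probability $t\in[0,1]$. A \emph{crossing} is a continuous path in $E$ that starts at $t=0$ and ends at $t=1$. Along it, $t$ need not be monotone.

\begin{proposition}\label{prop:pass}
If $A$ has two actions, then
\[
\Man=\Mix=\min_{\text{crossings }\gamma}\ \max_{(t,y)\in\gamma}U_A(t,y).
\]
\end{proposition}

\begin{proof}
Suppose $Z_c$ contains a crossing, and let $g:Z_c\to[0,1]$ be continuous. Then $g-t$ is nonnegative at the start of the crossing and nonpositive at its end, so it vanishes somewhere. Thus $Z_c$ spans, and $\Man\le\Mix\le c$.

Suppose $Z_c$ contains no crossing. Let $Z'$ be the union of its components that meet $\{t=1\}$, and let $Z''$ be the union of the others. Then $t\ne0$ on $Z'$ and $t\ne1$ on $Z''$. Each $K_c(y)$ is convex, so the projections of $Z'$ and $Z''$ to $Y$ are disjoint compact sets. By Urysohn's lemma there is a continuous $f:Y\to[0,1]$ equal to $0$ on the first and $1$ on the second. Proposition~\ref{prop:announce} gives $\Mix\ge\Man>c$.
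\end{proof}

If $U_A$ is read as altitude, the guarantee is the height of the lowest mountain pass between the two sides of $E$. Against a commitment, a pessimist picks the worst equilibrium for each $t$ separately. Against these contracts he must pick a connected route, and the miner collects its highest point.

In Example~\ref{ex:plug}, $E$ is a single Z-shaped path. It follows the Old equilibrium from $t=0$ to $t=3/4$. It returns to $t=1/4$ along the mixed equilibria $y_B=y_C=3/2-2t$, and then follows the New equilibrium to $t=1$. The matched equilibria cover every $t$ but contain no crossing. Every crossing covers all of $E$, so the guarantee $\Mix$ equals the maxagg.

Suppose instead that the bonus for the supported standard is $1/2$ rather than $2$. Then the Old equilibrium is a crossing by itself. The maxagg is still at least $4.5$, but $\Mix=0$.

\subsection{Generic Games}\label{sec:generic}

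For generic payoffs we can list the minimal spanning sets, whatever the number of actions. We need a classical reformulation of spanning.

\begin{lemma}\label{lem:retract}
Let $P$ be a convex polytope of positive dimension, $Z$ a compact space, and $p:Z\to P$ continuous. There is a continuous $g:Z\to P$ that differs from $p$ at every point if and only if there is a continuous $h:Z\to\partial P$ that equals $p$ on $p^{-1}(\partial P)$.
\end{lemma}

\begin{proof}
Identify $P$ with a unit ball. Given $h$, take $g=-h$. If $g(z)=p(z)$, then $p(z)\in\partial P$, so $h(z)=p(z)=-h(z)$, which is impossible. Given $g$, let $h(z)$ be the point at which the ray from $g(z)$ through $p(z)$ leaves the ball.
\end{proof}

Call such an $h$ a \emph{boundary map} for $p$. Let $N=\sum_j|X_j|$. For $\beta\in\R^N$, let $\Gamma^\beta$ be the game in which opponent $j$ receives an additional $\beta_j(b_j)$ for playing $b_j$. For a component $\cC$ of $E$, write $\partial\cC=\cC\cap p^{-1}(\partial\Delta)$. Homology has integer coefficients.

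\begin{proposition}\label{prop:generic}
For every finite game $\Gamma$ and Lebesgue-almost every $\beta\in\R^N$, the game $\Gamma^\beta$ has the following properties.
\begin{enumerate}
\item Each component $\cC$ of $E$ has $H_d(\cC,\partial\cC)\cong\mathbb Z$. So the projection $p:(\cC,\partial\cC)\to(\Delta,\partial\Delta)$ has a degree $\deg\cC$, defined up to sign.
\item A closed subset of $E$ spans if and only if it contains a whole component of nonzero degree. Hence
\[
\Mix=\min_{\cC:\ \deg\cC\ne0}\ \max_{(x,y)\in\cC}U_A(x,y).
\]
\item The miner cannot guarantee more by collecting sealed reports, from finite sets, from $A$ and from any finite number of outsiders, with payments to these parties that depend arbitrarily on all actions and reports.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Part 1.} Let $\Pi:\R^N\to Y$ be the nearest-point projection. Let $u(x,y)\in\R^N$ list the expected payoffs of the opponents' actions in $\Gamma$. A profile $y$ is an equilibrium of $\Gamma^\beta_x$ if and only if $y=\Pi(y+u(x,y)+\beta)$. Define
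\[
\Phi:\Delta\times\R^N\to\R^N,\qquad \Phi(x,z)=z-\Pi(z)-u(x,\Pi(z)).
\]
Then $(x,z)\mapsto(x,\Pi(z))$ is a semialgebraic homeomorphism from $\Phi^{-1}(\beta)$ onto the graph $E$ of $\Gamma^\beta$. Its inverse sets $z=y+u(x,y)+\beta$.

Hardt's triviality theorem \citep[Theorem 9.3.2]{BCR} says that the target of a continuous semialgebraic map has a finite semialgebraic partition over each piece of which the map is semialgebraically a product, compatibly with any given semialgebraic subset of the domain. Almost every $\beta$ is interior to a piece. For such $\beta$ there are an open ball $O\ni\beta$ and a semialgebraic homeomorphism
\[
O\times E\ \cong\ \Phi^{-1}(O)
\]
under which the points lying over $\partial\Delta$ correspond. The right side is open in $\Delta\times\R^N$. So for each component $\cC$, the set $O\times\cC$ is a connected manifold of dimension $N+d$ with boundary $O\times\partial\cC$. Its interior is homeomorphic to a connected open subset of $\R^{N+d}$.

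Take any semialgebraic triangulation of $\cC$ in which $\partial\cC$ is a subcomplex \citep[Theorem 9.2.1]{BCR}. It has four properties.
\begin{itemize}
\item[(a)] Every simplex is a face of a $d$-simplex, and $\dim\partial\cC<d$. This holds because semialgebraic homeomorphisms preserve local dimension.
\item[(b)] Each $(d-1)$-simplex not in $\partial\cC$ is a face of exactly two $d$-simplices. If it is a face of $k$ of them, the local homology of $O\times\cC$ over its interior is $\mathbb Z^{k-1}$ in degree $N+d$, so $k=2$.
\item[(c)] Any two $d$-simplices are joined by a chain of $d$-simplices meeting in faces of this kind. To see this, let $\cC^\circ$ be $\cC$ with $\partial\cC$ and the $(d-2)$-skeleton removed. Deleting a closed semialgebraic set of codimension at least two does not disconnect a connected open subset of Euclidean space. So $O\times\cC^\circ$ is connected, and hence so is $\cC^\circ$.
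\item[(d)] The $d$-simplices can be oriented so that the boundary of their sum $[\cC]$ lies in $\partial\cC$. Indeed, $\cC^\circ$ is a manifold by (b), and it is orientable because $O\times\cC^\circ$ is.
\end{itemize}
By (a)--(d), $[\cC]$ generates $H_d(\cC,\partial\cC)\cong\mathbb Z$. The degree is defined by $p_*[\cC]=(\deg\cC)[\Delta]$.

\emph{Part 2.} Suppose $p|_\cC$ has a boundary map $h$. The straight-line homotopy from $p$ to $h$ is a homotopy of maps of pairs, and $h$ has image in $\partial\Delta$. So $\deg\cC=0$. By Lemma~\ref{lem:retract}, every component of nonzero degree spans.

For the converse, we first show that $\cC$ with the interior of any one $d$-simplex $\tau_0$ removed has a boundary map. By (c), list the other $d$-simplices as $\tau_1,\tau_2,\dots$ so that each $\tau_i$ shares a $(d-1)$-face not in $\partial\cC$ with an earlier one. In this order, retract each $\tau_i$ onto the union of its other faces. This is possible because, by (b), the shared face lies in no other remaining $d$-simplex.

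The composite retracts $\cC\setminus\operatorname{int}\tau_0$ onto a subcomplex of dimension at most $d-1$ that contains $\partial\cC$. Since $\partial\Delta$ is a $(d-1)$-sphere, every map into it from a sphere of lower dimension extends over the ball. So $p|_{\partial\cC}$ extends, one simplex at a time, to a map of this subcomplex into $\partial\Delta$. Composing with the retraction gives a boundary map $h$ on $\cC\setminus\operatorname{int}\tau_0$.

This has two consequences. First, by (a), a proper closed subset of $\cC$ misses some $d$-simplex of a fine enough triangulation. So it has a boundary map.

Second, suppose $\deg\cC=0$. The chain $[\cC]-\tau_0$ shows that $\partial\tau_0$ and $\partial[\cC]$ are homologous in $\cC\setminus\operatorname{int}\tau_0$. Hence, in the reduced homology of $\partial\Delta$,
\[
h_*(\partial\tau_0)=p_*(\partial[\cC])=(\deg\cC)\,\partial[\Delta]=0 .
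\]
A map of degree zero between $(d-1)$-spheres extends over the ball. This is Hopf's theorem for $d\ge2$, and for $d=1$ such a map is constant. So $h$ extends to a boundary map on all of $\cC$.

Now let $Z$ be closed and contain no component of nonzero degree. Each of the finitely many sets $Z\cap\cC$ has a boundary map. Together they give one for $Z$, so $Z$ does not span. The formula follows from \eqref{eq:minmax}.

\emph{Part 3.} Fix such a scheme, and a component $\cC$ of nonzero degree. Let $\Omega$ be the product of the mixed strategy simplices of $A$ and the outsiders. For $\omega\in\Omega$, let $x(\omega)$ be the distribution of $A$'s action. The map
\[
p\times\mathrm{id}:\cC\times\Omega\to\Delta\times\Omega
\]
sends the relative class $[\cC]\times[\Omega]$ to $\deg\cC$ times the fundamental class of the polytope $\Delta\times\Omega$. As in part 2, it therefore has no boundary map.

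Let $\Lambda_k(y,\omega)\in\Omega$ be the profile of $k$-logit replies to $(y,\omega)$. By Lemma~\ref{lem:retract}, the map $(x,y,\omega)\mapsto(x(\omega),\Lambda_k(y,\omega))$ agrees with $p\times\mathrm{id}$ at some point. A limit of such points as $k\to\infty$ is an equilibrium with outcome in $\cC$. So the worst aggregate payoff is at most $\max_\cC U_A$, for every such $\cC$.
\end{proof}

The degree counts, with signs, the equilibria of $\Gamma_x$ that lie on $\cC$ for a typical $x$. Proposition~\ref{prop:generic} says that the miner can erase every component of degree zero. On each remaining component she must leave an equilibrium, but she may choose where to leave it. This is most useful when only one component remains.

\begin{corollary}\label{cor:unique}
Consider a game with the properties in Proposition~\ref{prop:generic}. Suppose the opponents have a unique equilibrium $y^0$ against some $x^0\in\Delta$, and let $\cC$ be the component of $(x^0,y^0)$. For every $\sigma\in\cC$ and $\varepsilon>0$, some indexed contract has all its equilibrium outcomes within $\varepsilon$ of $\sigma$. Moreover, $\Mix=\max_\cC U_A$.
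\end{corollary}

\begin{proof}
A component of nonzero degree spans, so it has a point above $x^0$ and equals $\cC$. The points of $E$ at distance at least $\varepsilon$ from $\sigma$ therefore form a closed set that does not span. Proposition~\ref{prop:main} excludes it. Some spanning set exists by \eqref{eq:minmax}, so $\deg\cC\ne0$, and the value follows from Proposition~\ref{prop:generic}.
\end{proof}

The strategy $x^0$ may be very costly for $A$. Its cost does not reduce the guarantee, because he need not play it in equilibrium.

\subsection{Limits on the Miner}\label{sec:limits}

Two questions remain: whether the forecaster is ever needed, and whether the guarantee is easy to compute. One construction answers both. It produces degenerate games.

\begin{lemma}\label{lem:gadget}
Let $V=V_1\sqcup\dots\sqcup V_J$ and $W=W_1\sqcup\dots\sqcup W_I$ be finite sets, and let $R\subseteq V\times W$. For each $w\in W$, let $P_w\subseteq\Delta$ be given by finitely many affine inequalities $\ell(x)\le0$. There is a game with opponents $B$ and $C$, and with $U_A\in\{0,1\}$ on pure profiles, whose set $Z_0$ consists of the triples $(x,y_B,y_C)$ such that
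\begin{enumerate}
\item $\supp y_B\times\supp y_C\subseteq R$;
\item $y_B(V_j)=1/J$ for all $j$, and $y_C(W_i)=1/I$ for all $i$;
\item $x\in P_w$ for every $w\in\supp y_C$.
\end{enumerate}
For rational data the game can be written down in polynomial time.
\end{lemma}

\begin{proof}
Give $B$ the actions in $V$ and $C$ the actions in $W$. These always pay their user $0$. Add the following test actions.
\begin{itemize}
\item For each $i$, an action paying $B$ the amount $1/I-\mathbf 1[b_C\in W_i]$.
\item For each $j$, an action paying $C$ the amount $1/J-\mathbf 1[b_B\in V_j]$.
\item For each $w$ and each inequality $\ell$ of $P_w$, an action paying $B$ the amount $\ell(a)\mathbf 1[b_C=w]$, where $a$ is viewed as a vertex of $\Delta$.
\end{itemize}
Let $U_A=0$ if $(b_B,b_C)\in R$, and $U_A=1$ otherwise.

The expectation of $U_A$ is zero exactly when condition 1 holds. In that case both opponents earn $0$, and they are in equilibrium exactly when no test has positive expected payoff. For the first two kinds of test this is condition 2, since probabilities sum to one. For the third kind it reads $y_C(w)\ell(x)\le0$, which is condition 3.
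\end{proof}

By Proposition~\ref{prop:pass}, a signer with two actions can make the report himself. With three actions this is no longer true.

\begin{example}\label{ex:three}
Let $A$ have three actions. Apply Lemma~\ref{lem:gadget} with $I=J=1$, $W=\{1,\dots,5\}$ and $V=\{12,23,34,45\}$. Let $(v,w)\in R$ when $w$ is a digit of $v$, and let
\begin{gather*}
P_1=\{x_1\le\tfrac12\},\qquad P_2=\{x_1=\tfrac12\},\qquad P_3=\{x_1,x_2,x_3\le\tfrac12\},\\
P_4=\{x_2=\tfrac12\},\qquad P_5=\{x_2\le\tfrac12\}.
\end{gather*}
Then $P_2$ and $P_4$ are two sides of the triangle $P_3$. We claim that $\Man=0<\Mix$.

Suppose $f:Y\to\Delta$ is continuous and $f(y)\notin K_0(y)$ for all $y$. Follow the polygonal path through the pure profiles $(12,1)$, $(12,2)$, $(23,2)$, $(23,3)$, $(34,3)$. At its start $K_0(y)=P_1$, so $f_1>1/2$. All along it $K_0(y)\supseteq P_2$, so $f_1\ne1/2$. Hence $f_1>1/2$ at $(34,3)$. The path through $(45,5)$, $(45,4)$, $(34,4)$, $(34,3)$ gives $f_2>1/2$ at the same point. This is impossible, so $\Man=0$ by Proposition~\ref{prop:announce}.

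Next we build a boundary map on $Z_0$. Let $h_1$ retract the quadrilateral $P_1$ onto its three sides in $\partial\Delta$, and let $h_5$ do the same for $P_5$. Both fix $(\frac12,\frac12,0)$, the only point of $P_2\cap P_4$. Define $h_3$ by retracting $P_3$ onto $P_2\cup P_4$, and then applying $h_1$ on $P_2$ and $h_5$ on $P_4$. It fixes the three points of $P_3\cap\partial\Delta$. On $Z_0$ put
\[
h(x,y)=\begin{cases}
h_1(x)&\text{if }y_C(1)=1,\text{ or if }x\in P_2\text{ and }\supp y_C\subseteq\{1,2,3\},\\
h_3(x)&\text{if }y_C(3)=1,\\
h_5(x)&\text{if }y_C(5)=1,\text{ or if }x\in P_4\text{ and }\supp y_C\subseteq\{3,4,5\}.
\end{cases}
\]
The three cases are closed, they cover $Z_0$, and the formulas agree where they overlap. So $h$ is a boundary map, $Z_0$ does not span, and $\Mix>0$.
\end{example}

For the second question we use a theorem of \citet{GKMP}. Given a 3-CNF formula and two satisfying assignments, it is PSPACE-complete to decide whether one can be turned into the other by flipping one variable at a time while the formula stays satisfied.

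\begin{proposition}\label{prop:pspace}
It is PSPACE-hard to decide whether $\Mix>0$ in a three-player game given by rational payoff tables. This holds even if $A$ has two actions and $U_A\in\{0,1\}$. The same is true of $\Man$.
\end{proposition}

\begin{proof}
Take a formula with $I$ variables and $J$ clauses, and satisfying assignments $\alpha^0$ and $\alpha^1$. We may assume that no clause contains a variable together with its negation.

Let $W_i$ consist of the two literals of variable $i$. Let $V_j$ consist of the pairs $(j,w)$ with $w$ a literal of clause $j$. Let $R$ relate $(j,w)$ to every literal except the negation of $w$. Each $P_w$ is a closed interval. Its left endpoint is $0$ if $\alpha^0$ makes $w$ true, and $1/2$ otherwise. Its right endpoint is $1$ if $\alpha^1$ makes $w$ true, and $1/2$ otherwise. Apply Lemma~\ref{lem:gadget}.

At a point of $Z_0$, give literal $w$ the value $Iy_C(w)$. This defines a fractional assignment $\xi\in[0,1]^I$. The conditions on $y_B$ say that it gives each clause weight $1/J$ and uses only literals of value $1$. So the possible $\xi$ form the set $\Xi$ on which every clause has a literal of value $1$. This is a union of faces of the cube, and its vertices are the satisfying assignments. Condition 3 always allows $t=1/2$. It allows a given $t<1/2$ exactly when $\xi=\alpha^0$, and a given $t>1/2$ exactly when $\xi=\alpha^1$.

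A crossing in $Z_0$ therefore gives a path from $\alpha^0$ to $\alpha^1$ in $\Xi$. Since $\Xi$ is a union of faces, there is also a path along its edges. That is a sequence of admissible flips.

Conversely, take a sequence of admissible flips. For each flip, every clause has a literal that is true both before and after it, since no clause contains opposite literals. Start at $\xi=\alpha^0$ and raise $t$ from $0$ to $1/2$. Before each flip, move $y_B$ linearly onto such literals. Then move $\xi$ along the edge. At $\alpha^1$, raise $t$ to $1$. This is a crossing in $Z_0$.

By Proposition~\ref{prop:pass}, the common value $\Man=\Mix$ is positive exactly when no sequence of admissible flips exists. Since PSPACE is closed under complement, the result follows.
\end{proof}

\section{Discussion}\label{sec:discussion}

BW's equivalence between a contract and a commitment survives pessimism when there is one opponent, or when play may be correlated. In both cases the opponents' responses to a given strategy form a convex set. When those responses fall into separate branches, what matters is how the branches join as the signer's strategy varies. A contract can exploit a fold in the equilibrium graph, and a commitment cannot.

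BW also ask why game mining is not common, and suggest that the calculations may be too hard. Proposition~\ref{prop:pspace} gives that suggestion some support in the worst case, for contracts with reports. Our constructions point to another obstacle. They use a fine grid of reports, whose size can be exponential in the number of actions, and they rely on exact best replies to small incentives.

Three questions are left open. The first is the exact maxminagg of plain contracts against several opponents under Nash play. It lies between $\Lcor$ and $\Man$ by \eqref{eq:chain}, and Examples~\ref{ex:plug} and~\ref{ex:shapley} show that it need not equal the lower bound or the upper one. The second is whether the gap in Example~\ref{ex:three} and the hardness in Proposition~\ref{prop:pspace} persist for generic payoffs. The third concerns competition. If a rival miner can then sign one of the opponents, the first miner's contract shapes the equilibrium graph that the rival faces. It would be interesting to know what the right to move first is worth in that setting.

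\end{document}
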